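# A SHORT PROOF OF ISOGAI'S THEOREM ON FIXED-WIDTH SEQUENTIAL CONFIDENCE INTERVALS FOR A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

Isogai (1986) stopped a recursive kernel regression estimator $m_n(x)$ at a time $N(d)$ and showed that the interval $m_{N(d)}(x)\pm d$ covers $m(x)=\mathrm E[Y|X=x]$ with probability tending to the nominal level $\alpha$ as $d\to0$. He assumed smoothness, moment and bandwidth conditions, and that $N(d)$ is equivalent in probability to the sample size for known variance. We give a short self-contained proof of this theorem under the same assumptions, two of which are not used. The estimation error is written through a single scalar sum, and the random sample size is handled by one second-moment identity.

*Key words and phrases:* Recursive kernel estimator, fixed-width confidence interval, stopping time, Wald's identity.

## 1. Introduction

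Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent random vectors in $R^p\times R$ with a common density $f^*$. We seek a confidence interval of given width $2d$ for $m(x)=\mathrm E[Y|X=x]$ at a fixed point $x$.

Chow and Robbins [6] treated the corresponding problem for a mean by sampling until the estimated standard error is small enough. Carroll [5] studied such rules for density estimators. In regression, Samanta [14] proved asymptotic normality, at a random sample size, of the recursive estimator of Ahmad and Lin [1]. Isogai [10] worked with the wider class of estimators introduced in [9], constructed a stopping rule, and proved that the resulting intervals are asymptotically consistent. That result, Theorem 3.2 of [10], is our subject.

The proof in [10] starts from a bivariate central limit theorem for the numerator and denominator of the estimator. It passes to the random sample size in the manner of Anscombe [2] and Rényi [13], by a fluctuation estimate based on the Hájek–Rényi inequality, and then linearizes the quotient. Several steps are taken from earlier papers. In later work, Isogai [11] allowed more general random indices in density estimation, while Glynn and Whitt [8] and Blanchet, Glynn and Yang [4] gave general criteria for the validity of stopping rules. These criteria take a functional limit theorem as a hypothesis, which would first have to be proved for the present estimator.

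Our proof rests on two observations. First, if the responses are centered at $m(x)$, the error times the denominator is exactly a scalar sum of independent variables plus a nonrandom term. This removes the bivariate limit theorem and the linearization. Second, the sample size is a stopping time, a fact that the fluctuation estimate in [10] does not exploit. The mean square distance between the stopped sum and a sum of fixed length can therefore be computed exactly. The resulting identity (3.6) replaces Lemma 2.5 of [10], and Anscombe's condition need not be verified.

Both devices are known. For the centering at a fixed sample size see, for example, Bercu, Nguyen and Saracco [3], formula (A.1). The identity is a form of Wald's second identity; see Chow, Robbins and Teicher [7]. Our contribution is to combine them into a short proof. The only limit theorems we quote are Kolmogorov's strong law, Lyapunov's central limit theorem and Slutsky's lemma.

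Section 2 gives the assumptions and two elementary lemmas. Section 3 proves the theorem, followed by a bandwidth condition under which the assumption on the stopping time holds automatically.

## 2. Preliminaries and two lemmas

Let $f(u),q(u),g(u),\psi(u)$ denote $\int y^if^*(u,y)\,dy$ for $i=0,1,2,4$, respectively. As in [10], these functions are taken to be finite everywhere. Fix $x\in R^p$ and put
$$m=m(x)=q(x)/f(x),\qquad v=g(x)/f(x)-m^2 .$$
A quotient with zero denominator is read as zero.

Let $0<a\le1$, let $\{h_n\}$ be a nonincreasing sequence of positive numbers tending to zero, and write
$$a_n=a/n,\qquad b_n=nh_n^p,\qquad t_n=n^ab_n^{-1/2}.$$
The following conditions are assumed throughout.

**(A)** $\mathrm E[Y^4]<\infty$; $f$ and $q$ have bounded continuous second partial derivatives on $R^p$; $g$ is continuous at $x$; $\psi$ is bounded near $x$; $f(x)>0$ and $v>0$.

**(K)** $K$ is a bounded probability density on $R^p$ with $\int zK(z)\,dz=0$, $\int\|z\|^2K(z)\,dz<\infty$, and $\|z\|^pK(z)\to0$ as $\|z\|\to\infty$.

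**(H1)** $b_n\uparrow\infty$.

**(H2)** $t_n\to\infty$ and, for some $\beta>0$,
$$\sum_{j=1}^n j^{2a-2}h_j^{-p}\sim\beta t_n^2,\qquad \sum_{j=1}^n j^{3a-3}h_j^{-2p}=o(t_n^3),\qquad \sum_{j=1}^n j^{a-1}h_j^2=o(t_n).$$

**(H4)** $\sum_n n^{-2}h_n^{-p}<\infty$.

*Remark 2.1.* Conditions (H1), (H2) and (H4) are those of [10], written in terms of $b_n$ and $t_n$. The conditions (H3) and (H5) of that paper are not needed. There $\psi$ is assumed to be either continuous at $x$ or bounded, and in both cases it is bounded near $x$. The rest of (A) and (K) is unchanged.

Put $K_n=h_n^{-p}K((x-X_n)/h_n)$. Starting from $f_0=c>0$ and $q_0=g_0=m_0=0$, define
$$(f_n,q_n,g_n)=(1-a_n)(f_{n-1},q_{n-1},g_{n-1})+a_nK_n\,(1,Y_n,Y_n^2),$$
$$m_n=m_{n-1}+a_n(Y_n-m_{n-1})K_n/f_n .$$
Thus $m_n=m_n(x)$ is the estimator of [9] and [10]. Also set
$$B=a^2\beta\int K^2(z)\,dz,\qquad \sigma^2=\frac{Bv}{f(x)},\qquad \sigma_n^2=\frac{B}{f_n}\left\{\frac{g_n}{f_n}-\Big(\frac{q_n}{f_n}\Big)^2\right\}.$$

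To solve the recursions, let $A_n=\Gamma(n+1)/\Gamma(n+1-a)$, with $A_0=0$ if $a=1$, and let $w_n=a_nA_n$. Then
$$A_{n-1}=(1-a_n)A_n,\qquad w_n=A_n-A_{n-1},\qquad A_n\sim n^a,\qquad w_n\sim an^{a-1}.$$
Multiplying the first recursion by $A_n$ and summing gives
$$A_n(f_n,q_n,g_n)=(A_0c,0,0)+\sum_{j=1}^n w_jK_j\,(1,Y_j,Y_j^2). \tag{2.1}$$
The second recursion gives $f_nm_n=(1-a_n)f_{n-1}m_{n-1}+a_nY_nK_n$. This also holds when $f_n=0$, because then $K_n=0$. By induction $f_nm_n=q_n$, and so
$$A_nf_n(m_n-m)=\sum_{j=1}^n w_j\xi_j-A_0cm,\qquad\text{where }\ \xi_j=(Y_j-m)K_j. \tag{2.2}$$

The first lemma is the usual kernel calculation of Bochner and Parzen [12].

**LEMMA 2.1.** *As $j\to\infty$,*

(i) $\mathrm E[K_j\,(1,Y_j,Y_j^2)]\to(f(x),q(x),g(x))$;

(ii) $\mathrm E[(1+Y_j^4)K_j^k]=O(h_j^{-(k-1)p})$ *for* $k=2,3$;

(iii) $\mathrm E\xi_j=O(h_j^2)$, $\ h_j^p\operatorname{Var}\xi_j\to vf(x)\int K^2$, *and* $\mathrm E|\xi_j-\mathrm E\xi_j|^3=O(h_j^{-2p})$.

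PROOF. Let $\phi$ be a polynomial of degree at most four. Then $\theta(u)=\int\phi(y)f^*(u,y)\,dy$ is integrable, and for $k\ge1$
$$h_j^{(k-1)p}\,\mathrm E[\phi(Y_j)K_j^k]=\int K^k(z)\,\theta(x-h_jz)\,dz. \tag{2.3}$$
For any $\delta>0$, the region $\|z\|>\delta/h_j$ contributes in absolute value at most
$$\delta^{-p}\sup_{\|z\|>\delta/h_j}\{\|z\|^pK^k(z)\}\int|\theta(u)|\,du\ \to\ 0.$$
Hence (2.3) is bounded if $\theta$ is bounded near $x$. By dominated convergence, it tends to $\theta(x)\int K^k$ if $\theta$ is continuous at $x$. This proves (i) and (ii). With $\phi(y)=(y-m)^2$ it gives $h_j^p\,\mathrm E\xi_j^2\to vf(x)\int K^2$.

For $\phi(y)=y-m$, the function $\theta=q-mf$ vanishes at $x$. Taylor's formula gives, for a constant $C$,
$$|\theta(x-h_jz)+h_jz\cdot\nabla\theta(x)|\le Ch_j^2\|z\|^2 .$$
By (K) and (2.3) with $k=1$ we get $\mathrm E\xi_j=O(h_j^2)$, and the limit of the variance follows. Finally, $\mathrm E|\xi_j-\mathrm E\xi_j|^3\le8\,\mathrm E|\xi_j|^3$ and $|y-m|^3/(1+y^4)$ is bounded, so the last estimate follows from (ii). ∎

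**LEMMA 2.2.** *With probability one, $f_n\to f(x)$ and $\sigma_n^2\to\sigma^2$.*

PROOF. Let $\eta_j=Y_j^iK_j$, where $i=0,1$ or $2$. By Lemma 2.1(ii) and (H4),
$$\sum_j A_j^{-2}\operatorname{Var}(w_j\eta_j)=\sum_j a_j^2\operatorname{Var}\eta_j<\infty .$$
The $\eta_j$ are independent and $A_n\uparrow\infty$, so Kolmogorov's strong law gives $A_n^{-1}\sum_{j\le n}w_j(\eta_j-\mathrm E\eta_j)\to0$ with probability one. Since $\sum_{j\le n}w_j=A_n-A_0$, the weighted means $A_n^{-1}\sum_{j\le n}w_j\mathrm E\eta_j$ have the same limit as $\mathrm E\eta_j$. By (2.1) and Lemma 2.1(i), $(f_n,q_n,g_n)\to(f(x),q(x),g(x))$ with probability one. ∎

## 3. Main results

Let $0<\alpha<1$, and let $D$ be the $(1+\alpha)/2$ quantile of the standard normal distribution. For $d>0$, the stopping time of [10] and its counterpart for known variance are
$$N(d)=\min\{k\ge1:\ d^2b_k\ge D^2\sigma_k^2>0\},\qquad n(d)=\min\{k\ge1:\ d^2b_k\ge D^2\sigma^2\}.$$
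By Lemma 2.2 and (H1), $N(d)$ is finite with probability one. From now on $N=N(d)$ and $n=n(d)$, and limits involving them are taken as $d\to0$.

The monotonicity of $h_k$ and $b_k$ gives $1\le b_k/b_j\le k/j$ for $j\le k$. Consequently
$$t_{2j}\le2^at_j,\qquad\text{and}\qquad b_k/b_j\to1,\quad t_k/t_j\to1\quad\text{whenever }k/j\to1. \tag{3.1}$$
Clearly $n\to\infty$, and $d^2b_{n-1}<D^2\sigma^2\le d^2b_n$ for small $d$. Hence
$$d^2b_n\to D^2\sigma^2. \tag{3.2}$$

The next two theorems contain Theorems 3.1 and 3.2 of [10]. Assumption (3.3) below is assumption (3.15) of that paper.

**THEOREM 3.1.** *Assume* (A), (K), (H1), (H2), (H4) *and*
$$N(d)/n(d)\to1\quad\text{in probability as }d\to0. \tag{3.3}$$
*Then $(Nh_N^p)^{1/2}(m_N-m)$ converges in law to $\mathcal N(0,\sigma^2)$.*

PROOF. Put $\tau=\sigma f(x)$ and
$$\zeta_j=w_j(\xi_j-\mathrm E\xi_j),\qquad S_k=\sum_{j=1}^k\zeta_j,\qquad s_k^2=\operatorname{Var}S_k,\qquad \rho_k=\sum_{j=1}^kw_j\mathrm E\xi_j-A_0cm .$$
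Dividing (2.2) by $t_k$, we obtain
$$(k^{-a}A_kf_k)\;b_k^{1/2}(m_k-m)=(S_k+\rho_k)/t_k. \tag{3.4}$$
Since $w_j\sim aj^{a-1}$ and $t_k\to\infty$, Lemma 2.1(iii) turns the three displayed relations of (H2) into
$$s_k^2\sim\tau^2t_k^2,\qquad \sum_{j=1}^k\mathrm E|\zeta_j|^3=o(t_k^3),\qquad \rho_k=o(t_k). \tag{3.5}$$
The $\zeta_j$ are independent and centered, and the first two relations give Lyapunov's condition $\sum_{j\le k}\mathrm E|\zeta_j|^3=o(s_k^3)$. Therefore $S_n/t_n\to\mathcal N(0,\tau^2)$ in law.

To replace $n$ by $N$, let $T=\min(N,2n)$ and $e_j=1\{j\le N\}-1\{j\le n\}$, so that
$$S_T-S_n=\sum_{j=1}^{2n}e_j\zeta_j .$$
Because $N$ is a stopping time, $e_j$ is determined by the first $j-1$ observations. The variable $\zeta_j$ is centered and independent of those observations, so the terms of this sum are orthogonal. For $j\le 2n$, $e_j^2$ is the indicator of $\min(T,n)<j\le\max(T,n)$. Thus
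$$\mathrm E(S_T-S_n)^2=\mathrm E\sum_{j=1}^{2n}e_j^2\operatorname{Var}\zeta_j=\mathrm E\,|s_T^2-s_n^2|. \tag{3.6}$$
By (3.1), (3.3) and (3.5), the ratio $|s_T^2-s_n^2|/t_n^2$ tends to zero in probability and is at most $s_{2n}^2/t_n^2=O(1)$. Its expectation therefore tends to zero, and (3.6) shows that $(S_T-S_n)/t_n\to0$ in mean square. Also $\mathrm P\{T\ne N\}\to0$ and $t_N/t_n\to1$ in probability. It follows that
$$S_N/t_N\to\mathcal N(0,\tau^2)\quad\text{in law}.$$

Finally, $N\to\infty$ in probability, so a sequence that converges with probability one converges in probability along $N$. By Lemma 2.2 and (3.5), $N^{-a}A_Nf_N\to f(x)$ and $\rho_N/t_N\to0$ in probability. Take $k=N$ in (3.4) and apply Slutsky's lemma. ∎

**THEOREM 3.2.** *Under the assumptions of Theorem* 3.1,
$$\mathrm P\{m_{N(d)}(x)-d\le m(x)\le m_{N(d)}(x)+d\}\to\alpha\qquad\text{as }d\to0 .$$

PROOF. By (3.1)–(3.3), $d\,b_N^{1/2}\to D\sigma$ in probability. Theorem 3.1 then shows that $D(m_N-m)/d\to\mathcal N(0,1)$ in law. The interval covers $m$ exactly when this variable lies in $[-D,D]$, a set of standard normal probability $\alpha$. ∎

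This completes the proof of Isogai's theorem. His Corollary 3.1 removes assumption (3.3) for power bandwidths. We recover it in a somewhat more general form.

**COROLLARY 3.1.** *Assume* (A), (K), (H1), (H2), (H4) *and $2a\beta>1$. Then $N(d)/n(d)\to1$ with probability one, so the conclusions of Theorems* 3.1 *and* 3.2 *hold. In particular, they hold under* (A) *and* (K) *when*
$$h_k=k^{-r/p},\qquad p/(p+4)<r<1,\qquad (1-r)/2<a\le1 .$$

PROOF. We begin with the argument of Chow and Robbins [6]. Fix a sample point at which $\sigma_k^2\to\sigma^2$. For each fixed $k$ the condition $d^2b_k\ge D^2\sigma_k^2>0$ fails when $d$ is small, so $N\to\infty$. For small $d$ we then have $\sigma_{N-1}^2>0$, and the definition of $N$ gives
$$D^2\sigma_N^2\le d^2b_N<(b_N/b_{N-1})D^2\sigma_{N-1}^2 .$$
By (3.1) and (3.2), $b_N/b_n\to1$.

Let $V_k=\sum_{j\le k}j^{2a-2}h_j^{-p}$ and $b_k^*=\beta k^{2a}/V_k$. By (H2), $b_k^*\sim b_k$ and $V_k-V_{k-1}=t_k^2/k\sim V_k/(\beta k)$. Hence
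$$k\log(b_k^*/b_{k-1}^*)\to2a-1/\beta>0 .$$
If $0<\lambda<2a-1/\beta$, it follows that $b_k^*/b_j^*\ge(k/j)^\lambda$ whenever $k\ge j$ and $j$ is large. For small $d$, therefore,
$$\lambda\,|\log(N/n)|\le|\log(b_N^*/b_n^*)|\to0,$$
which proves the first assertion.

For the power bandwidths, (H1) and (H4) are immediate, and $t_k=k^\kappa$ with $\kappa=a-(1-r)/2>0$. The three sums in (H2) have general terms
$$j^{2\kappa-1},\qquad j^{3\kappa-1-(1-r)/2},\qquad j^{\kappa-1-\varepsilon},$$
where $\varepsilon=2r/p-(1-r)/2>0$. Thus (H2) holds with $\beta=1/(2\kappa)$, and $2a\beta=a/\kappa>1$. ∎

## References

[1] Ahmad, I. A., and Lin, P. (1976). Nonparametric sequential estimation of a multiple regression function, *Bull. Math. Statist.*, **17**, 63–75.

[2] Anscombe, F. J. (1952). Large-sample theory of sequential estimation, *Proc. Cambridge Philos. Soc.*, **48**, 600–607.

[3] Bercu, B., Nguyen, T. M. N., and Saracco, J. (2012). On the asymptotic behavior of the Nadaraya–Watson estimator associated with the recursive SIR method, arXiv:1202.5432.

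[4] Blanchet, J., Glynn, P., and Yang, W. (2026). Extending subsampling to sequential stopping, arXiv:2609.00717.

[5] Carroll, R. J. (1976). On sequential density estimation, *Z. Wahrsch. Verw. Gebiete*, **36**, 137–151.

[6] Chow, Y. S., and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean, *Ann. Math. Statist.*, **36**, 457–462.

[7] Chow, Y. S., Robbins, H., and Teicher, H. (1965). Moments of randomly stopped sums, *Ann. Math. Statist.*, **36**, 789–799.

[8] Glynn, P. W., and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations, *Ann. Appl. Probab.*, **2**, 180–198.

[9] Isogai, E. (1983). A class of nonparametric recursive estimators of a multiple regression function, *Bull. Inform. Cybernetics*, **20**, 33–44.

[10] Isogai, E. (1986). Asymptotic consistency of fixed-width sequential confidence intervals for a multiple regression function, *Ann. Inst. Statist. Math.*, **38**, Part A, 69–83.

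[11] Isogai, E. (1992). A note on the asymptotic normality of sequential density estimators, *Yokohama Math. J.*, **39**, 115–124.

[12] Parzen, E. (1962). On estimation of a probability density function and mode, *Ann. Math. Statist.*, **33**, 1065–1076.

[13] Rényi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables, *Acta Math. Acad. Sci. Hungar.*, **8**, 193–199.

[14] Samanta, M. (1984). On sequential estimation of the regression function, *Bull. Inform. Cybernetics*, **21**, 19–27.
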